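# A Square-Root Law for Distal Outcomes: How Many Participants a Micro-Randomized Trial Needs to Learn Long-Term Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A micro-randomized trial (MRT) usually has far more decision points, $T$, than participants, $n$. The distal causal excursion effect (DCEE) describes the long-term effect of one treatment decision. Its existing estimator learns the total of these effects with variance of order $T/n$, and weighting estimators for a new treatment policy can have variance exponential in $T$. We determine how much of this cost proximal outcomes can remove when they are noisy measurements of a latent state, such as habit strength. The state may be continuous and need not forget past treatments. Its linear dynamics and measurement loadings are unknown and may change at every decision point. We show that the minimax mean squared error is of order $\sqrt T/n$. One algorithm attains this rate for the total DCEE when $n\gtrsim\sqrt T$, and for the mean distal outcome under a new stochastic policy when $n\gtrsim\sqrt{T\log T}$. It also selects a policy from a finite class $\Pi$ with the optimal regret $T^{1/4}\sqrt{\log|\Pi|/n}$. Without proximal outcomes, or for a deterministic policy, order $T$ participants are necessary in the worst case.

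## 1 Introduction

In a micro-randomized trial, treatment is randomized at each of many decision points (Klasnja et al., 2015). Standard analyses concern proximal outcomes, measured shortly after each decision (Boruvka et al., 2018). Qian (2025) introduced the DCEE to study a distal outcome, measured once at the end of the trial. That paper leaves open how to link the two kinds of outcome, how to handle excursions of many steps, and how to learn a policy for the distal outcome.

The obstacle is the size of $T$. The HeartSteps trial analyzed by Qian has $n=37$ and $T=210$, but his estimator needs $n\gg T$ to learn the effect of slightly raising every randomization probability. Wolf et al. (2026) estimate the distal outcome under new stochastic policies, and shrink these toward the trial policy to control products of $T$ weights. Methods based on stationarity and mixing avoid such products (Liao et al., 2021; Hu and Wager, 2023). They rely on early treatments being forgotten, whereas habit formation is of interest because its effects last.

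We consider trials in which the proximal outcomes measure, with error, a state through which past treatments act. In this setting the effect of shifting all probabilities, the value of a new policy, and a near-best policy can each be learned from about $\sqrt T$ participants. No method can do with fewer. This holds although the model has at least $T$ unrelated unknown coefficients. Estimating them one at a time and combining the results would accumulate $T$ errors of size $n^{-1/2}$.

Our estimator is a weighted mean of the distal outcomes. The weights accumulate one-step excursions additively. At each step, a fraction of about $T^{-1/2}$ of every weight is replaced by an instrumental-variable approximation. Each new excursion is also balanced against the preceding $\sqrt T$ proximal outcomes.

Section 2 gives the estimands and assumptions. Section 3 gives the estimator and its guarantees, and Section 4 the matching lower bounds. Section 5 discusses limitations.

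## 2 Estimands and Assumptions

### 2.1 Notation

At decision point $t\in\{1,\dots,T\}$, with $T\ge2$, let $H_t$ be the observed history, $I_t$ the eligibility indicator, and $A_t\in\{0,1\}$ the treatment. The history includes two vectors in $\mathbb R^K$:

- $X_t$ collects the latest proximal outcomes.
- $Z_t$ is an instrument, such as $X_{t-1}$ or a reading from a second sensor.

The distal outcome is $Y$, and we set $X_{T+1}=Y$. We write $|\cdot|$ for the Euclidean norm and $\sigma_{\min}$ for the smallest singular value.

Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$ be a filtration. For $t\le T$, $\mathcal F_t$ describes a participant just before $X_t$ is read. It contains $H_{t-1}$, $A_{t-1}$, $Z_t$ and possibly latent variables. The field $\mathcal F_{T+1}$ contains all the data. The *state* is the unobserved vector

$$U_t=\mathbb E(X_t\mid\mathcal F_t).$$

### 2.2 Long-Term Effects

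**Assumption 1 (Design).** Participants, including their latent variables, are independent and identically distributed. Consistency holds and there is no interference. We have $P(A_t=1\mid\mathcal F_t,H_t)=p_t$, a known function of $H_t$ that equals $0$ if $I_t=0$ and lies in $[\delta,1-\delta]$ otherwise. Finally, $|X_t|,|Z_t|,|Y|\le1$.

Let $\tau(t,S_t)$ be the DCEE given moderators $S_t\subseteq H_t$. It contrasts $A_t=I_t$ with $A_t=0$ when all other decisions follow the trial policy. For a feature $f_t=f(t,S_t)\in[-1,1]$, define the *total DCEE*

$$\theta=\sum_{t=1}^T\mathbb E\{f_t\,\tau(t,S_t)\}=\sum_{t=1}^T\mathbb E(\zeta_tY),\qquad \zeta_t=I_tf_t\frac{A_t-p_t}{p_t(1-p_t)},$$

with $\zeta_t=0$ if $I_t=0$. The second equality is Qian's identification formula.

The parameter $\theta$ is the derivative of the mean distal outcome when every eligible $p_t$ moves in the direction $f_t$. With equal time weights, Qian's projection parameter is the vector of such totals, divided by $T$ and multiplied by the inverse of the average feature covariance $T^{-1}\sum_t\mathbb E(f_tf_t^\top)$.

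A *stochastic policy* $\pi$ replaces every $p_t$ by a function $\pi_t(H_t)$ that also equals $0$ if $I_t=0$ and lies in $[\delta,1-\delta]$ otherwise. Let $\rho_t$ be the ratio of the probabilities of $A_t$ under $\pi$ and $p$. Write $\mathbb E_\pi$ for expectation under the density $\prod_t\rho_t$. The *policy value* is

$$\psi(\pi)=\mathbb E_\pi Y.$$

By the g-formula (Robins, 1986), this is the mean distal outcome if $\pi$ is followed throughout.

### 2.3 Structural Assumptions

For the total DCEE, the next assumption is needed only with $\pi=p$.

**Assumption 2 (Measured state).**

(a) *Linear dynamics.* For $q\in\{p,\pi\}$ and $t\le T$, there is an unknown nonrandom matrix $G_t^q$ with $\mathbb E_q(X_{t+1}\mid\mathcal F_t)=G_t^qU_t$.

(b) *Relevant instruments.* For $t\le T$, $\sigma_{\min}\{\mathbb E(X_tZ_t^\top)\}\ge c>0$.

(c) *Bounded forecast revisions.* Let $\Phi_{t,\ell}=\mathbb E_\pi(X_\ell\mid\mathcal F_t)$. For each $\ell\le T+1$, there are constants $a_{t,\ell}$ with

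$$\mathbb E\big(|\Phi_{t+1,\ell}-\Phi_{t,\ell}|^2\mid\mathcal F_t\big)\le a_{t,\ell},\qquad\sum_{t<\ell}a_{t,\ell}\le B.$$

Part (c) is an overlap condition and does not require mixing. Under $\pi$ the forecasts form a bounded martingale, so their mean squared revisions always sum to at most one. Thus (c) holds if no history in the trial makes the mean squared revision more than $B$ times its average under $\pi$.

The bound for $\theta$ also involves the size of the total excursion effects,

$$\Gamma^2=\max_{\ell\le T+1}\mathbb E\Big|\sum_{t<\ell}\mathbb E(\zeta_tX_\ell\mid\mathcal F_t)\Big|^2.$$

In particular, $|\theta|\le\Gamma$.

**Example 1 (Habit and burden).** Suppose everyone is eligible and $p_t,\pi_t$ depend only on $t$. Latent habit $h_t$ and burden $b_t$ lie in $[0,1]$. Given the past and $A_t$, the mean of $b_{t+1}$ is $(b_t+A_t)/2$. The increment $h_{t+1}-h_t$ has conditional second moment $O(1/T)$ and conditional mean

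$$\{\alpha_tA_t(1-b_t)-\gamma_th_t\}/T,\qquad 0\le\alpha_t\le\gamma_t\le1.$$

Let $X_t=O_t(1,h_t,b_t)^\top+\text{noise}$ with $O_t$ bounded and invertible. Let $Y$ be a bounded linear function of the final state plus noise. The unknown $\alpha_t,\gamma_t,O_t$ may vary arbitrarily with $t$.

Part (a) holds by linearity. Part (c) holds with $a_{t,\ell}=O(T^{-1}+4^{t-\ell})$, and $\Gamma=O(1)$. A prompt's effect on habit lasts to the end of the study. Its proximal effect can be $T$ times larger and of the opposite sign, so the proximal outcome need not be a valid surrogate.

**Example 2 (Tailored policies).** Suppose a latent state with $K$ values makes the present observations and the future independent of the past. Both policies may depend on any current observation, and $X_t$ may influence the next state. Part (a) holds if the $K$ conditional means of $X_t$ are linearly independent. If every state has probability at least $c_*$ under $\pi$ at all times, then (c) holds with $B=1/(\delta c_*)$.

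**Remark 1 (Differences from the existing DCEE estimator).** With any fixed outcome model, Qian's estimator of $\theta$ is the sample mean of $\sum_t\zeta_t\{Y-r_t(H_t)\}$ for some functions $r_t$. Suppose $\operatorname{Var}(Y\mid H_T,A_T)\ge s^2>0$. Conditioning on $(H_T,A_T)$ shows that its variance is at least

$$\frac{s^2}{n}\,\mathbb E\Big(\sum_t\zeta_t\Big)^2\ge\frac{4s^2}{n}\sum_t\mathbb E(I_tf_t^2).$$

For the marginal effect with a fixed eligibility rate, this is of order $T/n$ even with the true outcome model. That estimator does not need Assumption 2. Lai and Wager (2026) study related policy derivatives under sequential unconfoundedness.

**Remark 2 (Differences from off-policy evaluation).** For finite, exactly observed Markov states, sharp results are available (Yin and Wang, 2020; Ren et al., 2021). For hidden states, the closest work is on future-dependent value functions (Uehara et al., 2023; Zhang and Jiang, 2024). That work allows general function classes, and its finite-horizon error bound contains a factor $T/\sqrt n$. The corresponding factor here is $T^{1/4}/\sqrt n$.

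Assumptions 2(a) and 2(b) are familiar from predictive state representations (Littman et al., 2001; Hefny et al., 2015). Lal et al. (2026) use noisy proxies of a latent mediator to estimate the long-term effect of a single treatment.

## 3 An Estimator with Square-Root Cost

For $a,b\in\mathbb R^n$, write $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Set $m=\lceil\sqrt T\rceil$ and $\kappa=1/m$.

> **Algorithm 1: Slowly refreshed excursion weights**
>
> Set $W_{i1}=0$ for all $i$ to estimate $\theta$, or $W_{i1}=1$ to estimate $\psi(\pi)$. For $t=1,\dots,T$, perform three stages.
>
> **Stage 1 (Project).** Draw fresh independent fair labels $J_{it}\in\{0,1\}$ and compute
> $$\nu_t=\frac2n\sum_iJ_{it}W_{it}X_{it},\qquad\widehat\Sigma_t=\frac2n\sum_i(1-J_{it})X_{it}Z_{it}^\top.$$
> Let $\widehat\Sigma_t^-$ equal $\widehat\Sigma_t^{-1}$ if $\sigma_{\min}(\widehat\Sigma_t)\ge c/4$, and $0$ otherwise. Put
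> $$w_{it}=2(1-J_{it})Z_{it}^\top\widehat\Sigma_t^-\nu_t.$$
>
> **Stage 2 (Balance).** Let row $i$ of the matrix $\mathbb X_t$ concatenate the vectors $X_{is}$ for $\max(1,t-m)\le s<t$. Put
> $$Q_t=(I_n+\mathbb X_t\mathbb X_t^\top/n)^{-1},\qquad\bar Q_t=Q_t\operatorname{diag}(Q_t)^{-1},$$
> where $I_n$ is the identity matrix and $Q_1=I_n$.
>
> **Stage 3 (Update).** Let $e_{it}=\zeta_{it}$ for $\theta$, or $e_{it}=(\rho_{it}-1)w_{it}$ for $\psi(\pi)$. Put
> $$W_{t+1}=(1-\kappa)W_t+\kappa w_t+\bar Q_te_t.$$
>
> **Output.** Return $\langle W_{T+1},Y\rangle$, clipped to $[-2T,2T]$ for $\widehat\theta$ and to $[-1,1]$ for $\widehat\psi(\pi)$.

The following results are proved in Supplementary Material A.

**Theorem 3.1 (Square-root law).** *Suppose Assumptions 1 and 2 hold. There are constants $C_0$ and $C$, depending only on $(K,c,\delta,B)$, such that*

$$\mathbb E(\widehat\theta-\theta)^2\le C(1+\Gamma^2)\frac{\sqrt T}{n}\qquad\text{if }n\ge C_0\sqrt T,$$

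$$\mathbb E\{\widehat\psi(\pi)-\psi(\pi)\}^2\le C\frac{\sqrt T}{n}\qquad\text{if }n\ge C_0\sqrt{T\log T}.$$

For bounded $\Gamma$, the error in the time-averaged DCEE $\theta/T$ therefore falls from $T^{-1/2}n^{-1/2}$ to $T^{-3/4}n^{-1/2}$.

To choose from a finite class $\Pi$, fix $\alpha\in(0,1/2]$ and let $k=\lceil8\log(|\Pi|/\alpha)\rceil$. Form $k$ disjoint groups of $\lfloor n/k\rfloor$ participants. Let $\widehat\pi$ maximize the median of the $k$ groupwise estimates $\widehat\psi(\pi)$.

**Corollary 3.2 (Policy learning).** *Suppose the assumptions hold for every $\pi\in\Pi$ with common constants, and $\lfloor n/k\rfloor\ge C_0\sqrt{T\log T}$. With probability at least $1-\alpha$,*

$$\max_{\pi\in\Pi}\psi(\pi)-\psi(\widehat\pi)\le C\,T^{1/4}\sqrt{\frac{\log(|\Pi|/\alpha)}{n}}.$$

**Remark 3 (Why the square root).** Without balancing, $\kappa=0$ gives Qian's inverse probability weighted estimator of $\theta$, and $\kappa=1$ gives a step-by-step instrumental-variable estimator. For general $m=1/\kappa$, the weights have mean square of order $m$. Carrying them through the forecast revisions costs variance $m/n$, and refreshing them with noisy measurements costs $T/(mn)$. The choice $m\approx\sqrt T$ equates these costs. Stage 2 removes a further term of order $T/n$ caused by chance imbalance in the new excursions. Splitting the sample in Stage 1 keeps the accumulated bias small.

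**Remark 4 (Origins of the ingredients).** Discounting resembles eligibility traces (Sutton, 1988), and additive off-policy corrections appear in Harutyunyan et al. (2016). Splitting the sample to reduce instrumental-variable bias goes back to Angrist and Krueger (1995). A window of length $\sqrt T$ is also optimal for estimating volatility from noisy prices (Gloter and Jacod, 2001; Jacod et al., 2009), which suggested the exponent and the lower-bound model. The contribution here is to attain that exponent for causal effects and policy values when the relation between $X_t$ and $Y$ is unknown at every $t$ and $n\ll T$.

## 4 Lower Bounds

Let $\mathcal M_T$ consist of the laws with $I_t\equiv1$, $p_t\equiv1/2$ and $\Gamma\le2$ for $f\equiv1$ that satisfy Assumptions 1 and 2 with

$$(K,c,\delta,B)=(2,\ 1/7,\ 1/4,\ 12)$$

for every policy with nonrandom $\pi_t\in[1/4,3/4]$. The following theorem is proved in Supplementary Material B.

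**Theorem 4.1 (Optimality).** *There is an absolute constant $c_0>0$ such that the following hold for all $n\ge1$ and $T\ge2$.*

*(a) Every estimator of $\theta$ with $f\equiv1$, or of $\psi(\pi)$ with $\pi_t\equiv3/4$, has maximum mean squared error over $\mathcal M_T$ at least $c_0\min(1,\sqrt T/n)$.*

*(b) For each integer $1\le d\le T$, there is a class of $2^d$ policies for which every selection rule has maximum expected regret over $\mathcal M_T$ at least $c_0\min(1,T^{1/4}\sqrt{d/n})$.*

*(c) If only the treatments and $Y$ are observed, the bound in (a) becomes $c_0\min(1,T/n)$.*

*(d) For the value of the deterministic policy that never treats, the minimax mean squared error under Assumptions 1, 2(a) and 2(b) is at least $c_0\min(1,T/n)$, even when $X_t$ and $Z_t$ are observed.*

Combining (a) with Theorem 3.1, and using the estimate $0$ when $n<C_0\sqrt T$, gives for all $n$ and $T$

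$$\inf_{\tilde\theta}\ \sup_{\mathcal M_T}\ \mathbb E(\tilde\theta-\theta)^2\ \asymp\ \min\Big(1,\frac{\sqrt T}{n}\Big).$$

The same rate holds for $\psi(\pi)$, except possibly when $\sqrt T\lesssim n\lesssim\sqrt{T\log T}$.

## 5 Discussion

Noisy measurements of a latent state reduce the number of participants needed for long-term questions from order $T$ to about $\sqrt T$. Qian (2025) describes a spectrum along which variance grows as one moves from proximal effects, through the DCEE, to full long-term effects. Under Assumption 2, replacing the entire policy by another stochastic policy has the same minimax rate as the total DCEE. Deterministic policies are strictly harder.

The gain has a price. Qian's estimator is valid by design, whereas ours requires linear state dynamics and relevant instruments. Assumption 2(a) implies testable restrictions, since $X_{t+1}-G_t^pX_t$ must have mean zero given $(H_{t-1},A_{t-1},Z_t)$. It can fail for policies that depend nonlinearly on a continuous state. Our lower bounds concern the whole model, and particular submodels may allow faster rates.

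The constants are not optimized and we report no numerical study, so the improvement at $n=37$ remains to be measured. Other open questions are a limiting distribution for the estimator and the removal of the factor $\sqrt{\log T}$ from the sample-size condition for policy values.

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13.

Boruvka, A., Almirall, D., Witkiewitz, K. and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *JASA* 113.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5.

Harutyunyan, A., Bellemare, M. G., Stepleton, T. and Munos, R. (2016). Q(λ) with off-policy corrections. *Algorithmic Learning Theory*.

Hefny, A., Downey, C. and Gordon, G. J. (2015). Supervised learning for dynamical system learning. *NeurIPS*.

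Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119.

Klasnja, P. et al. (2015). Microrandomized trials: an experimental design for developing just-in-time adaptive interventions. *Health Psychology* 34.

Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

Lal, A., Imbens, G. and Hull, P. (2026). Long-term causal inference with many noisy proxies. arXiv:2601.06359.

Liao, P., Klasnja, P. and Murphy, S. (2021). Off-policy estimation of long-term average outcomes with applications to mobile health. *JASA* 116.

Littman, M. L., Sutton, R. S. and Singh, S. (2001). Predictive representations of state. *NeurIPS*.

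Qian, T. (2025). Distal causal excursion effects: modeling long-term effects of time-varying treatments in micro-randomized trials. arXiv:2502.13500.

Ren, T., Li, J., Dai, B., Du, S. S. and Sanghavi, S. (2021). Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.

Uehara, M. et al. (2023). Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*.

Wolf, J. M., Mitra, N. and Ertefaie, A. (2026). Nonparametric estimation of optimal stochastic just-in-time adaptive interventions for distal outcomes. arXiv:2606.25107.

Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

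Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.

# Supplementary Materials

## A Proof of the Square-Root Law (Theorem 3.1)

Throughout, $C$ depends only on $(K,c,\delta,B)$ and may change from line to line. We take $C_0$ large enough that $n\ge m$, so $T\le n^2$. We treat the DCEE case, in which $\pi=p$, together with the policy case.

Let $\mathcal G_t$ be generated by all participants' $\mathcal F_t$ and the labels drawn before step $t$. Let $\mathcal G_t^+$ add all participants' $H_t$ and the labels of step $t$. Then $W_t$ and $Q_t$ are $\mathcal G_t$-measurable, and $\nu_t$ and $w_t$ are $\mathcal G_t^+$-measurable. Given either field, the remaining data of different participants are independent.

Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal G_t)$, and define

$$\mu_t=\frac1n\sum_iW_{it}U_{it},\qquad N_t^2=1+|\mu_t|^2+\frac{\|W_t\|^2}{n},\qquad\Sigma_t=\frac1n\sum_iU_{it}Z_{it}^\top.$$

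The unclipped estimator is $\mu_{T+1}$.

We record three elementary facts. First, $\mathbb E(U_tZ_t^\top)=\mathbb E(X_tZ_t^\top)$, so Assumption 2(b) gives, for nonrandom $g$ and $t\le T$,

$$|g|\le c^{-1}\mathbb E|g^\top U_t|.\tag{1}$$

Second, by independence and boundedness,

$$\mathbb E_t\nu_t=\mu_t,\quad\mathbb E_t|\nu_t-\mu_t|^2\le\frac{4\|W_t\|^2}{n},\quad|\nu_t|\le2\|W_t\|,\quad\max_i|w_{it}|\le C|\nu_t|.\tag{2}$$

In particular, $\mathbb E_t|\nu_t|^2\le4N_t^2$.

Third, $0\prec Q_t\preceq I_n$ and $(Q_t)_{ii}\ge1/(Q_t^{-1})_{ii}\ge(1+m/n)^{-1}\ge1/2$. Hence $\bar Q_t$ has unit diagonal, and

$$\|\bar Q_t\|_{\rm op}\le2,\qquad\|\bar Q_t^\top u\|^2\le4\langle u,Q_tu\rangle\quad\text{for all }u\in\mathbb R^n.\tag{3}$$

### A.1 The Projection Has Small Bias

**Lemma A.1.** *Let $y_i$ be a variable of participant $i$ with $\mathbb E_ty_i=g^\top U_{it}$ and $\mathbb E_ty_i^2\le a$, where $g$ is nonrandom and $|g|^2\le a$. On the event $\sigma_{\min}(\Sigma_t)\ge3c/4$,*

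$$\big|\mathbb E_t\langle w_t,y\rangle-g^\top\mu_t\big|\le\frac{C\sqrt a\,N_t}{n},\qquad\mathbb E_t\big(\langle w_t,y\rangle-g^\top\mu_t\big)^2\le\frac{Ca\|W_t\|^2}{n}.$$

*Proof.* Condition on $\mathcal G_t$ and drop the index $t$. We have $\langle w,y\rangle=\widehat g^\top\nu$, where

$$\widehat g^\top=g^\top\mathbf 1\{\sigma_{\min}(\widehat\Sigma)\ge c/4\}+\bar r^\top\widehat\Sigma^-,\qquad\bar r=\frac2n\sum_i(1-J_i)(y_i-g^\top X_i)Z_i.$$

Given the labels $J$, the variables $\widehat g$ and $\nu$ involve disjoint sets of participants and are independent. Also $\mathbb E(\bar r\mid J)=0$ and $\mathbb E(|\bar r|^2\mid J)\le Ca/n$. Thus $\mathbb E(|\widehat g-g|^2\mid J)\le Ca$ for every $J$.

Let $\Sigma_J=\mathbb E(\widehat\Sigma\mid J)$, and call $J$ good if $\sigma_{\min}(\Sigma_J)\ge c/2$. Since $\mathbb E\Sigma_J=\Sigma$, Hoeffding's inequality shows that $J$ is bad with probability at most $Ce^{-n/C}$.

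We have $\mathbb E(\|\widehat\Sigma-\Sigma_J\|_{\rm op}^2\mid J)\le C/n$. For good $J$, Chebyshev's inequality and the identity $\widehat\Sigma^{-1}-\Sigma_J^{-1}=\widehat\Sigma^{-1}(\Sigma_J-\widehat\Sigma)\Sigma_J^{-1}$ therefore give

$$P\{\sigma_{\min}(\widehat\Sigma)<c/4\mid J\}\le C/n,\qquad\mathbb E\big(\|\widehat\Sigma^--\Sigma_J^{-1}\|_{\rm op}^2\mid J\big)\le C/n.$$

The term $\bar r^\top\Sigma_J^{-1}$ has conditional mean zero. By Cauchy–Schwarz, for good $J$,

$$|\mathbb E(\widehat g-g\mid J)|\le C\sqrt a/n,\qquad\mathbb E(|\widehat g-g|^2\mid J)\le Ca/n.$$

Now write $\langle w,y\rangle-g^\top\mu=(\widehat g-g)^\top\nu+g^\top(\nu-\mu)$ and apply (2). The mean is at most $C\sqrt a\,(N/n+\|W\|e^{-n/C})$ in absolute value, and $\|W\|\le\sqrt nN$. The second moment is at most $Ca\|W\|^2(n^{-1}+e^{-n/C})$. ∎

### A.2 Recent Proximal Outcomes Predict Every Forecast

Fix $\ell\le T+1$ and one coordinate of $X_\ell$. Let $u_t$ be that coordinate of $\Phi_{t,\ell}$, and put $\Delta_t=u_{t+1}-u_t$ and $a_t=a_{t,\ell}$. Inside inner products, $u_t$ and $\Delta_t$ denote the vectors over participants.

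Backward induction with Assumption 2(a) for $\pi$ gives $u_t=v_t^\top U_t$ with $v_t$ nonrandom. Assumption 2(a) for $p$ then gives

$$\mathbb E(\Delta_t\mid\mathcal F_t)=-g_t^\top U_t\tag{4}$$

with $g_t$ nonrandom. In the DCEE case $g_t=0$. The laws under $p$ and $\pi$ are equivalent, so $|u_t|\le1$ almost surely. By (1), $|v_t|\le C$ and $|g_t|\le C\sqrt{a_t}$.

For $t<\ell$, define

$$q_t=\langle u_t,Q_tu_t\rangle,\qquad b_t=\begin{cases}1,&t\le m,\\ m^{-1}+\sum_{s=t-m}^{t-1}a_s,&t>m,\end{cases}\qquad L=1+\frac{m\log n}{n}.$$

Assumption 2(c) gives

$$\sum_{t<\ell}b_t\le m+T/m+mB\le C\sqrt T.\tag{5}$$

**Lemma A.2.** *There is a constant $C_1$ such that $\mathbb Eq_t\le C_1b_t$ and $P(q_t>C_1Lb_t)\le n^{-9}$.*

*Proof.* For $t\le m$, use $q_t\le1$. For $t>m$, use the ridge regression identity

$$q_t=\min_\beta\big\{\|u_t-\mathbb X_t\beta\|^2+|\beta|^2\big\}.$$

For $t-m\le s<t$, put $k_s=(s-t+m+1)/m$ and choose $\beta_s=v_s/m-k_sg_s$. Then $|\beta|^2\le Cb_t$.

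Averaging $u_t=u_r+\sum_{s=r}^{t-1}\Delta_s$ over $t-m\le r<t$ gives $u_t=\sum_s(u_s/m+k_s\Delta_s)$. One participant's residual is therefore

$$R=u_t-\sum_s\beta_s^\top X_s=\sum_{s=t-m}^{t-1}\Big\{\frac{v_s^\top(U_s-X_s)}{m}+k_s(\Delta_s+g_s^\top X_s)\Big\}.$$

Summand $s$ is $\mathcal F_{s+1}$-measurable, has mean zero given $\mathcal F_s$ by (4), and has second moment at most $C(m^{-2}+a_s)$. Hence $\mathbb ER^2\le Cb_t$. Also $R^2\le(1+\sqrt m\,|\beta|)^2\le Cmb_t$.

Because $\beta$ is nonrandom, the residuals are independent across participants. Bernstein's inequality for $n^{-1}\sum_iR_i^2$ gives the tail bound. ∎

Let $\sigma$ be the first $t\le T$ at which $\sigma_{\min}(\Sigma_t)<3c/4$, or at which $q_t>C_1Lb_t$ for some $\ell>t$ and some coordinate. Set $\sigma=T+1$ if there is no such time. This is a stopping time for $(\mathcal G_t)$. Hoeffding's inequality, Lemma A.2 and $T\le n^2$ give

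$$P(\sigma\le T)\le CTe^{-n/C}+CT^2n^{-9}\le Cn^{-5}.\tag{6}$$

### A.3 The Error of One Step

Let $M_t=\langle W_t,u_t\rangle$, so that $M_\ell$ is the chosen coordinate of $\mu_\ell$. Define

$$(D_t,\widetilde N_t)=\begin{cases}(M_{t+1}-M_t-\langle\zeta_t,\Delta_t\rangle,\ 1)&\text{in the DCEE case},\\ (M_{t+1}-M_t,\ N_t)&\text{in the policy case}.\end{cases}$$

**Lemma A.3.** *For $t<\ell$, on the event $t<\sigma$,*

$$|\mathbb E_tD_t|\le\frac{C(\kappa+\sqrt{a_t})N_t}{n},\qquad\mathbb E_tD_t^2\le\frac Cn\Big\{(a_t+\kappa^2)\|W_t\|^2+a_tN_t^2+\widetilde N_t^2q_t\Big\}.$$

*Proof.* Stage 3 gives

$$M_{t+1}-M_t=\underbrace{\langle W_t,\Delta_t\rangle+\langle e_t,\Delta_t\rangle}_{\rm I}+\underbrace{\kappa\langle w_t-W_t,u_{t+1}\rangle}_{\rm II}+\underbrace{\langle e_t,\bar Q_t^\top u_t\rangle}_{\rm III}+\underbrace{\langle(\bar Q_t-I_n)e_t,\Delta_t\rangle}_{\rm IV}.$$

*Term I.* By (4), $\langle W_t,\Delta_t\rangle$ has conditional mean $-g_t^\top\mu_t$. Its conditional variance is at most $a_t\|W_t\|^2/n$. In the DCEE case, $g_t=0$ and the other summand has been subtracted in $D_t$.

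In the policy case, $\langle e_t,\Delta_t\rangle=\langle w_t,y\rangle$ with $y_i=(\rho_{it}-1)\Delta_{it}$. The forecasts form a martingale under $\pi$, so $\mathbb E_t(\rho_{it}\Delta_{it})=0$ and $\mathbb E_ty_i=g_t^\top U_{it}$. Lemma A.1 applies with $a=Ca_t$, and the two terms $g_t^\top\mu_t$ cancel.

In both cases the contribution to $D_t$ has absolute mean at most $C\sqrt{a_t}N_t/n$ and second moment at most $Ca_t\|W_t\|^2/n$.

*Term II.* We have $\mathbb E_tu_{i,t+1}=(v_t-g_t)^\top U_{it}$. Thus $\langle W_t,u_{t+1}\rangle$ has conditional mean $(v_t-g_t)^\top\mu_t$ and variance at most $\|W_t\|^2/n$. Apply Lemma A.1 with $y=u_{t+1}$ and $a=C$. Term II has absolute mean at most $C\kappa N_t/n$ and second moment at most $C\kappa^2\|W_t\|^2/n$.

*Term III.* Put $\omega=1$ in the DCEE case and $\omega=|\nu_t|$ in the policy case. Given $\mathcal G_t^+$, the $e_{it}$ are independent, have mean zero, and satisfy $|e_{it}|\le C\omega$. By (2) and (3), term III has mean zero and second moment at most $C\widetilde N_t^2q_t/n$ given $\mathcal G_t$.

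*Term IV.* This term has mean zero given $\mathcal G_t^+$, because $\bar Q_t-I_n$ has zero diagonal. Write $\Delta_t=\bar\Delta+\Delta^\circ$ with $\bar\Delta=\mathbb E(\Delta_t\mid\mathcal G_t^+)$. By (3), the part involving $\bar\Delta$ has conditional second moment at most $C\omega^2\|\bar\Delta\|^2/n$.

The other part is $n^{-1}\sum_{i\ne j}(\bar Q_t)_{ij}\Delta_i^\circ e_{jt}$. Summands belonging to different unordered pairs are conditionally uncorrelated, and each row of $\bar Q_t$ has Euclidean norm at most $2$. Consequently,

$$\mathbb E_t({\rm IV}^2)\le Cn^{-2}\sum_i\mathbb E_t(\omega^2\Delta_{it}^2).$$

Deleting the $i$th summand of $\nu_t$ changes it by at most $2|W_{it}|/n\le2N_t$ and makes it conditionally independent of $\Delta_{it}$. So $\mathbb E_t(\omega^2\Delta_{it}^2)\le Ca_tN_t^2$ in both cases, and $\mathbb E_t({\rm IV}^2)\le Ca_tN_t^2/n$. ∎

### A.4 Summing the Errors

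*Proof of Theorem 3.1.* Define

$$(\mu_\ell^*,\Lambda)=\begin{cases}\big(\sum_{t<\ell}\mathbb E(\zeta_tX_\ell),\ 1+\Gamma^2\big)&\text{in the DCEE case},\\ (\mathbb E_\pi X_\ell,\ 1)&\text{in the policy case}.\end{cases}$$

Then $|\mu_\ell^*|^2\le\Lambda$, and $\mu_{T+1}^*$ is the estimand. With maxima over $t\le T+1$, let

$$x=\max_t\mathbb E\big(|\mu_t-\mu_t^*|^2\mathbf 1_{t\le\sigma}\big),\quad y=\max_t\mathbb E\big(\|W_t\|^2\mathbf 1_{t\le\sigma}\big),\quad z=\max_t\mathbb E\big(N_t^2\mathbf 1_{t\le\sigma}\big).$$

These are finite, because all variables are bounded for fixed $n$ and $T$.

*Size of the weights.* Since $\mathbb E(e_t\mid\mathcal G_t^+)=0$, convexity together with (2) and (3) gives

$$\mathbb E_t\|W_{t+1}\|^2\le(1-\kappa)\|W_t\|^2+\kappa\,\mathbb E_t\|w_t\|^2+4\,\mathbb E_t\|e_t\|^2\le(1-\kappa)\|W_t\|^2+CN_t^2.$$

Multiplying by $\mathbf 1_{t<\sigma}$ and iterating gives $y\le Cmz$. By definition, $z\le3\Lambda+2x+y/n$. For $C_0$ large, it follows that

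$$z\le C(\Lambda+x),\qquad y\le C\sqrt T(\Lambda+x).\tag{7}$$

*Decomposition of the error.* On the event $\ell\le\sigma$,

$$M_\ell=\bar M+\sum_{t<\ell}D_t\mathbf 1_{t<\sigma},$$

where $\bar M$ is an average of independent and identically distributed variables. In the policy case these variables are $u_{i1}$. In the DCEE case they are $\sum_{t<\ell}\zeta_{it}\Delta_{it}$.

In both cases $\mathbb E\bar M$ is the chosen coordinate of $\mu_\ell^*$, and $\operatorname{Var}\bar M\le C\Lambda/n$. This is immediate in the policy case. In the DCEE case, $\mathbb E(\zeta_t\Delta_t\mid\mathcal F_t)$ is the chosen coordinate of $\mathbb E(\zeta_tX_\ell\mid\mathcal F_t)$. The sum of these terms has second moment at most $\Gamma^2$, and the remaining martingale has variance at most $B/\delta^2$.

Split each $D_t$ into $D_t-\mathbb E_tD_t$ and $\mathbb E_tD_t$. Use orthogonality for the first parts and Minkowski's inequality for the second. We have $\sum_t(a_t+\kappa^2)\le B+1$ and $\sum_t(\kappa+\sqrt{a_t})\le C\sqrt T$. Applying Lemma A.3 and summing over coordinates gives

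$$x\le\frac Cn(\Lambda+y+z+S)+\frac{CT}{n^2}z,\tag{8}$$

where $S$ is the maximum, over $\ell$ and the coordinate, of $\sum_{t<\ell}\mathbb E(\widetilde N_t^2q_t\mathbf 1_{t<\sigma})$.

*The DCEE case.* Lemma A.2 and (5) give $S\le C\sqrt T$. By (7), (8) and $T/n^2\le\sqrt T/n$,

$$x\le C(\Lambda+x)\sqrt T/n.$$

For $C_0$ large, this implies $x\le C\Lambda\sqrt T/n$.

*The policy case.* Here $N_t^2\le3+2|\mu_t-\mu_t^*|^2+\|W_t\|^2/n$. For the constant term, use $\mathbb Eq_t\le C_1b_t$. For the other two, use $q_t\le C_1Lb_t$ on the event $t<\sigma$. With $\varepsilon=L\sqrt T/n$, this gives

$$S/n\le C\sqrt T/n+C\varepsilon(x+y/n).$$

We have $\varepsilon\le\sqrt T/n+2T\log n/n^2$. This tends to zero as $C_0\to\infty$, uniformly over $T\ge2$ and $n\ge C_0\sqrt{T\log T}$. By (7) and (8), $x\le C\sqrt T/n+C\varepsilon x$. Hence $x\le C\sqrt T/n$ for $C_0$ large.

*Removing the stopping time.* The estimand lies in the clipping interval, so clipping cannot increase the error. By (6), the mean squared error is at most $x+16T^2P(\sigma\le T)\le x+C/n$. ∎

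*Proof of Corollary 3.2.* By Theorem 3.1 and Chebyshev's inequality, each groupwise estimate is within $CT^{1/4}\sqrt{k/n}$ of $\psi(\pi)$ with probability at least $3/4$. The groups are independent. By Hoeffding's inequality, their median misses this range with probability at most $e^{-k/8}\le\alpha/|\Pi|$. Take a union bound over $\Pi$. The regret is at most twice the largest estimation error. ∎

## B Proof of the Lower Bounds (Theorem 4.1)

### B.1 A Family of Trials

We use a noisy random walk, wrapped on a circle to keep it bounded. Let $\Theta_1$ and all $\xi_t,\epsilon_t,\epsilon_t'$ be independent standard normal variables. Put $\tilde A_t=2A_t-1$ and $\chi(x)=(\cos x,\sin x)^\top$. For $0<\lambda\le1/T$ and signs $s\in\{-1,1\}^T$, define

$$\Theta_{t+1}=\Theta_t+\lambda s_t\tilde A_t+\xi_t/\sqrt T,$$

$$X_t=\chi(\Theta_t+\epsilon_t),\qquad Z_t=\chi(\Theta_t+\epsilon_t'),\qquad Y=\sin(\Theta_{T+1}+\epsilon_{T+1}).$$

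Let $\mathcal F_t$ contain the past, $\Theta_t$ and $\epsilon'_t$. Write $P_s$ for the law of one participant's data.

These laws belong to $\mathcal M_T$:

- *Assumption 2(a).* We have $U_t=e^{-1/2}\chi(\Theta_t)$ for $t\le T$. Under any policy with nonrandom probabilities, the state is multiplied by independent rotations. Its conditional mean therefore evolves linearly, by matrices of norm at most one.
- *Assumption 2(b).* The eigenvalues of $\mathbb E(X_tZ_t^\top)$ are $e^{-1}(1\pm|\mathbb Ee^{2\mathrm i\Theta_t}|)/2$. They are at least $e^{-1}(1-e^{-2})/2>1/7$.
- *Assumption 2(c).* Under either treatment, the angle increment has second moment at most $2/T$. We may therefore take $a_{t,\ell}=8/T$ for $t<T$ and $a_{T,T+1}=4$.
- *The bound on $\Gamma$.* Changing one treatment moves every later angle by $2\lambda$, so $\Gamma\le2\lambda T\le2$.

For signs $s'$, let $\pi^{s'}_t=(2+s'_t)/4$. Write $\cos\lambda+\tfrac{\mathrm i}2\sin\lambda=re^{\mathrm i\varphi}$. Then $r^T\ge\cos^T\lambda\ge1/2$ and $\lambda/2\le\varphi\le\lambda$. Multiplying characteristic functions gives, under $P_s$,

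$$\psi(\pi^{s'})=e^{-3/2}r^T\sin\Big(\varphi\sum_ts_ts'_t\Big),\qquad\theta=2e^{-3/2}\sin\lambda\,\cos^{T-1}\lambda\,\sum_ts_t.\tag{9}$$

The argument $\varphi\sum_ts_ts'_t$ lies in $[-1,1]$, where the sine has slope at least $1/2$.

**Lemma B.1.** *If $s$ and $\bar s$ differ in $h$ places, then $\operatorname{KL}(P_s,P_{\bar s})\le20\lambda^2h\sqrt T$.*

*Proof.* Put $d_t=\lambda(s_t-\bar s_t)$ and condition on the treatments. The two angle paths differ by $F_t=\sum_{j<t}d_j\tilde A_j$. Partition the $T$ increments into consecutive blocks with lengths between $m$ and $2m$. Let $\bar F$ interpolate $F$ linearly between the block endpoints.

Shift each $\xi_t$ by $\sqrt T(\bar F_{t+1}-\bar F_t)$, and shift $\epsilon_t$ and $\epsilon_t'$ by $F_t-\bar F_t$. This turns the data under $\bar s$ into the data under $s$. The Gaussian shift formula and the data processing inequality give

$$\operatorname{KL}(P_s,P_{\bar s})\le\frac T2\sum_t\mathbb E(\bar F_{t+1}-\bar F_t)^2+\sum_t\mathbb E(F_t-\bar F_t)^2.$$

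Consider a block of length $j$, and let $V$ be the sum of $d_t^2$ over it. The $\tilde A_t$ are independent signs, so the block contributes $V/j$ to the first sum. Within the block, $F_t-\bar F_t$ is a combination of the block's increments with coefficients in $[-1,1]$. The block therefore contributes at most $jV$ to the second sum. Hence

$$\operatorname{KL}(P_s,P_{\bar s})\le\Big(\frac T{2m}+2m\Big)\sum_td_t^2\le5\sqrt T\cdot4\lambda^2h.\qquad∎$$

### B.2 Reduction to Testing

We use the standard two-point and hypercube arguments of Le Cam and Assouad. If two laws for the whole sample have divergence at most $1/2$, Pinsker's inequality shows that the two error probabilities of any test sum to at least $1/2$. If the estimands under these laws differ by $\eta$, every estimator then has mean squared error at least $\eta^2/16$ under one of them.

*Part (a).* Compare $s\equiv1$ with $s\equiv-1$, taking $\lambda=\min\{T^{-1},(40nT^{3/2})^{-1/2}\}$. By Lemma B.1, the sample divergence is at most $1/2$. By (9), both estimands differ between the two laws by at least a constant times $\lambda T$. This is of order $\min(1,T^{1/4}/\sqrt n)$.

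*Part (b).* Partition the decision points into $d$ nonempty groups of size at most $2T/d$. Let $\Pi$ consist of the policies $\pi^{s'}$ with $s'$ constant on groups. Draw $s$ uniformly from the same set of sign vectors, and take $\lambda=\min\{T^{-1},(80nT^{3/2}/d)^{-1/2}\}$.

By Lemma B.1, sample laws that differ in one group have divergence at most $1/2$. Any selected policy therefore has the wrong sign on each group with probability at least $1/4$. Its expected number of wrong decision points is at least $T/4$. By (9), the best policy is $\pi^s$, and each wrong decision point costs at least a constant times $\lambda$. The expected regret is thus at least a constant times $\lambda T$.

*Part (c).* Given the treatments, $Y$ is a function of a normal variable with mean $\lambda\sum_ts_t\tilde A_t$ and variance $3$. For $s\equiv1$ and $s\equiv-1$, the sample divergence is at most $2n\lambda^2T/3$. Take $\lambda=\min\{T^{-1},(2nT)^{-1/2}\}$ and use (9).

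*Part (d).* Keep $\Theta_1$ and the measurements, but change the dynamics. If $A_t=1$, draw $\Theta_{t+1}$ afresh from the uniform law on $[0,2\pi]$. If $A_t=0$, set $\Theta_{t+1}=\Theta_t\pm\lambda$, where the sign distinguishes the two laws. Assumptions 1, 2(a) and 2(b) hold as before. The never-treat values are $\pm e^{-1}\sin(\lambda T)$.

Reveal $\Theta_1$ and all the fresh draws, which can only increase the divergence. Given these and the treatments, the two angles at time $t$ differ by $2\lambda k_t$. Here $k_t$ is the number of consecutive untreated decisions immediately before $t$. Since $P(k_t\ge j)\le2^{-j}$, we have $\mathbb Ek_t^2\le3$. The sample divergence is therefore at most $12n\lambda^2T$. Taking $\lambda=\min\{T^{-1},(24nT)^{-1/2}\}$ separates the two values by a constant times $\min(1,\sqrt{T/n})$. ∎
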